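# How far from detailed balance? A sharp criterion for slow dynamics in discrete neural fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete neural field $\dot x=-x+\sigma(Wx+b)$ in detailed balance has no cycles. We determine how large a departure from detailed balance a prescribed slow dynamics requires, when the inputs and the number of populations are unrestricted. The activation function is any bounded $C^1$ function whose slope is positive and attains a maximum $L$.

Let $\pm ia_1,\pm ia_2,\dots$, with $a_1\ge a_2\ge\dots\ge0$, be the eigenvalues of the antisymmetric part of $W$. Every periodic orbit has angular frequency at most $La_1$. At every equilibrium, the $l$ largest rotation frequencies sum to at most $L(a_1+\dots+a_l)$.

Our main theorem is a converse. Suppose that an inward-pointing vector field on a ball satisfies these inequalities strictly for given numbers $a_j$. Then, up to any prescribed $C^1$ error, it runs at every sufficiently small rate $\kappa$ on a globally attracting manifold of a network whose corresponding numbers are at most $\kappa a_j$. For targets with hyperbolic equilibria and periodic orbits, the infimum of non-reciprocity per unit speed is therefore exactly the highest frequency of the target divided by $L$.

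As an application, suitably tuned networks have exact, asymptotically stable, slow heteroclinic cycles through prescribed macroscopic states, with non-reciprocity arbitrarily small compared with their switching rates.

## 1. Introduction

Cognitive activity often passes through a reproducible succession of states, on time scales much longer than the relaxation time of a neural population. Periodic orbits and heteroclinic cycles are standard models of this behavior [2]. In firing-rate networks both require non-reciprocal connections, since reciprocal networks admit the Lyapunov function of Cohen and Grossberg [3] and Hopfield [4]. In this work we ask how much non-reciprocity they require.

### 1.1 Discrete neural fields near detailed balance

We consider the Amari-type system
$$\dot x=F(x):=-x+\sigma(Wx+b),\qquad x\in\mathbb R^N. \tag{1.1}$$
Bolelli, Greco and Prandi [1] showed that prescribing certain on/off patterns as equilibria forces $W$ into detailed balance, which excludes cycles. Under further hypotheses, cycles through these patterns remain excluded after small perturbations of a fixed $W$. They then recovered sequential activity in aggregated variables by universal approximation. That step does not control the distance from detailed balance, and it need not preserve heteroclinic connections.

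Earlier results describe the two extremes. Approximate convergence survives small perturbations of a fixed network with a strict Lyapunov function and isolated equilibria [5]. Unrestricted networks, on the other hand, approximate arbitrary trajectories [8] and generate any structurally stable dynamics [9].

Between these extremes, limit cycles occur arbitrarily close to symmetric matrices [6], and asymmetric additions to Hebbian weights produce sequences [7]. Symmetric networks simulate convergent computations [10]. For parabolic equations, a rank-one nonlocal perturbation of a gradient system can produce complicated dynamics [11]. None of these results identifies the amount of non-reciprocity needed for a given flow.

### 1.2 A speed limit and its converse

Let $\Omega_1(g)$ be the highest frequency of a vector field $g$. It is the supremum of $2\pi/T$ over the periods of its periodic orbits, and of the imaginary parts of the eigenvalues at its equilibria. Suppose that aggregated variables of (1.1) follow $\dot y=\kappa g(y)$ on an invariant manifold that they parametrize. Theorem 3.1 gives
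$$\tfrac12\|W-W^\top\|\ \ge\ \kappa\,\Omega_1(g)/L, \tag{1.2}$$
together with inequalities for the other eigenvalues of $W-W^\top$. This direction is elementary. It adapts Yorke's period bound [12] and uses an eigenvalue inequality of Fan [13].

Our main result, Theorem 5.2, shows that there is no further obstruction in the slow regime. Whenever these inequalities are strict, the target is realized at all sufficiently small rates, up to a prescribed error, on a manifold that attracts every trajectory. In particular, the constant in (1.2) is optimal for *each* target with hyperbolic equilibria and periodic orbits (Corollary 5.3). Dimension, entropy and Lyapunov exponents add nothing to the cost.

The central step is Theorem 4.4. It embeds a generic flow satisfying the strict inequalities exactly into a system
$$\dot z=Az-\nabla U(z),$$
where $A$ is antisymmetric and has prescribed nonzero eigenvalues. The idea of passing from a one-form that is positive along the flow to a Euclidean system, through Nash's theorem, comes from Tao's work on potential wells [14]. The new point is to produce such a form from a rotation of prescribed speed and rank. For this we adapt the topological towers of Bonatti and Crovisier [16].

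### 1.3 Application to sequential states

A heteroclinic cycle between saddles with real eigenvalues contributes no frequency. Corollary 6.2 turns this observation into exact, asymptotically stable heteroclinic cycles of (1.1) through any prescribed macroscopic states in dimension at least three. The matrix $W-W^\top$ has rank at most two and is arbitrarily small compared with the departure rates from the saddles. These cycles are slow, and they are obtained by tuning finitely many parameters.

### 1.4 Structure of the paper

Section 2 fixes the setting and states the classical results that we use. Section 3 proves the speed limit. Section 4 proves the embedding theorem, and Section 5 transfers it to neural populations. Section 6 treats heteroclinic cycles.

## 2. Preliminaries

Vector norms are Euclidean, and matrix norms are the induced operator norms. For a real square matrix $M$, let $\beta_1(M)\ge\beta_2(M)\ge\cdots$ be the positive imaginary parts of its eigenvalues, counted with multiplicity and followed by zeros.

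If $A$ is antisymmetric, its nonzero singular values are the nonzero $\beta_j(A)$, each taken twice. Hence, for every matrix $B$ of compatible size,
$$\beta_j(BAB^\top)\le\|B\|^2\beta_j(A). \tag{2.1}$$

### 2.1 Neural-field equations

Fix an integer $r\ge1$. Throughout, we assume that $\sigma\in C^r(\mathbb R)$ is bounded, that $\sigma'>0$, and that $\sigma'$ attains its maximum $L=\sigma'(s_0)$. This covers the hyperbolic tangent and the logistic and Gompertz functions.

A *network* is a system (1.1) with any $N$, $W$ and $b$. As in [1, Section 4], no sign is imposed on $b$. By variation of constants, forward orbits are bounded and bounded complete orbits lie in $\sigma(\mathbb R)^N$. The union of the latter is the global attractor.

For $\tau\in(0,\infty)^N$, let $W_\tau$ be the matrix with entries $\sqrt{\tau_i/\tau_j}\,W_{ij}$. *Detailed balance* means that some $W_\tau$ is symmetric. We measure its failure by the *imbalances*
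$$a_j(W,\tau):=\beta_j\big(\tfrac12(W_\tau-W_\tau^\top)\big),$$
and we write $a_j(W)$ when all $\tau_i=1$. Thus $a_1(W)=\frac12\|W-W^\top\|$. Our lower bounds hold for every $\tau$, while our constructions use $\tau_i=1$.

### 2.2 Target dynamics and their frequencies

Let $K$ be the closed unit ball of $\mathbb R^n$, with $n\ge2$. A *target* is a $C^r$ vector field on $K$ that points strictly inward on $\partial K$.

**Definition 2.1.** A network *realizes* a target $f$ at *rate* $\kappa>0$ if there are an affine map $\Pi:\mathbb R^N\to\mathbb R^n$ and a $C^r$ map $\psi:K\to\mathbb R^N$, with $\Pi\circ\psi=\mathrm{Id}$, such that:

- **(R1)** $F\circ\psi=\kappa\,D\psi\,f$;
- **(R2)** $\psi(K)$ contains every bounded complete orbit, and therefore attracts every trajectory;
- **(R3)** for some $C,\gamma>0$, along trajectories that start in $\Pi^{-1}(K)$ near $\psi(K)$, the deviation $|x-\psi(\Pi x)|$ is at most $Ce^{-\gamma t}$ times its initial value.

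The coordinates $y=\Pi x$ are the macroscopic variables. The rate $\kappa$ is the ratio of the population relaxation time to the time scale of the target.

**Definition 2.2.** For a vector field $g$ and $l\ge1$, let $\Omega_l(g)$ be the supremum of $0$ and of the following numbers:

- $2\pi/T$, where $T$ is the minimal period of a nonconstant periodic orbit;
- $\beta_1(Dg(p))+\dots+\beta_l(Dg(p))$, where $g(p)=0$.

In dimension $n$ we have $\Omega_l\le l\,\Omega_1$, and $\Omega_l=\Omega_n$ for $l\ge n$.

We call a target *admissible* if it is smooth, its periodic orbits are hyperbolic, and its zeros are hyperbolic with simple eigenvalues. Simplicity of the eigenvalues at hyperbolic zeros is an open and dense condition. Admissible targets are therefore $C^r$-dense, by the Kupka–Smale theorem [19].

**Lemma 2.3.** *Each $\Omega_l$ is upper semicontinuous on targets in the $C^1$ topology. It is continuous at targets whose zeros and periodic orbits are hyperbolic.*

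*Proof.* Let $f_\nu\to g$. The zeros of $f_\nu$ accumulate only at zeros of $g$, and eigenvalues vary continuously. For periodic orbits we use the virtual-period argument of [20].

Let $y_\nu$ be periodic orbits of $f_\nu$ with bounded periods $T_\nu$. These periods are at least $2\pi/\sup\|Df_\nu\|$ by [12]. Along a subsequence, $T_\nu\to T>0$ and $y_\nu$ converges to a solution of $\dot y=g(y)$ with $y(t+T)=y(t)$. If this solution is nonconstant, then $\Omega_1(g)\ge2\pi/T$.

Suppose instead that it is a zero $p$. A subsequence of $\dot y_\nu/\max|\dot y_\nu|$ converges to a nonzero solution of $\dot\xi=Dg(p)\xi$ that has mean zero and satisfies $\xi(t+T)=\xi(t)$. Hence $Dg(p)$ has an eigenvalue $2\pi ij/T$ with $j\ge1$, and again $\Omega_1(g)\ge2\pi/T$.

The last assertion follows because hyperbolic zeros and periodic orbits persist. ∎

### 2.3 Classical tools

We use the following published results.

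**Fan's inequality** [13, Chapter 9]. For a complex square matrix $M$, the imaginary parts of any $l$ eigenvalues sum to at most the sum of the $l$ largest eigenvalues of $(M-M^*)/2i$.

**Horn's theorem** [13, Chapter 9]. Let $\beta,\omega'\in\mathbb R^s$ be nonincreasing, with $\sum_{j\le l}\beta_j\le\sum_{j\le l}\omega'_j$ for all $l$ and with equality for $l=s$. Then some real symmetric matrix has diagonal $\beta$ and eigenvalues $\omega'$.

**Nash's theorem** [15]. Every smooth Riemannian manifold has a smooth isometric immersion into some Euclidean space.

**Persistence of normally attracting manifolds** [18, Theorem 4.1]. Consider a smooth vector field on $\mathbb T^n\times\mathbb R^e$, with coordinates $(y,v)$. Suppose that it is tangent to $\{v=0\}$, restricts there to $\tilde g$, and satisfies $v\cdot\dot v\le-\gamma|v|^2$ with $\gamma>r\sup\|D\tilde g\|$. Then every field that is sufficiently $C^r$-close to it on $\{|v|\le1\}$ has an invariant $C^r$ graph over $\mathbb T^n$. This graph is the maximal invariant set in a fixed neighborhood of $\{v=0\}$, attracts that neighborhood exponentially, and depends continuously on the field in the $C^r$ topology.

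## 3. A speed limit away from detailed balance

Without detailed balance, the Lyapunov function of [3,4] can increase. The antisymmetric part of the connectivity must then compensate for the dissipation along every closed orbit.

**Theorem 3.1.** *For every network, every $\tau$ and every $l\ge1$,*
$$\Omega_l(F)\le L\big(a_1(W,\tau)+\dots+a_l(W,\tau)\big). \tag{3.1}$$
*If the network realizes $f$ at rate $\kappa$, the same bound holds for $\kappa\,\Omega_l(f)$.*

*Proof.* Write $W_\tau=S+A$, with $S$ symmetric and $A$ antisymmetric. Put $\tilde x_i=\sqrt{\tau_i}\,x_i$ and $u=Wx+b$. On $\sigma(\mathbb R)^N$ define
$$E(x)=\sum_i\tau_i\Big(\int_{\sigma(0)}^{x_i}\sigma^{-1}(s)\,ds-b_ix_i\Big)-\tfrac12\tilde x^\top S\tilde x .$$
Since $\dot x_i=\sigma(u_i)-\sigma(\sigma^{-1}(x_i))$ and $0<\sigma'\le L$,
$$\dot E=-\sum_i\tau_i\dot x_i\big(u_i-\sigma^{-1}(x_i)\big)+\dot{\tilde x}^\top A\tilde x\ \le\ -\frac{|\dot{\tilde x}|^2}{L}+\dot{\tilde x}^\top A\tilde x .$$
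Integrate over a periodic orbit of period $T$. We may subtract the mean of $\tilde x$ in the last term, so Wirtinger's inequality gives
$$\frac1L\int_0^T|\dot{\tilde x}|^2\,dt\le\|A\|\,\frac{T}{2\pi}\int_0^T|\dot{\tilde x}|^2\,dt .$$
Thus $2\pi/T\le La_1(W,\tau)$.

At an equilibrium, $DF=-I+\Sigma W$ with $\Sigma=\operatorname{diag}(\sigma'(u_i))$. This matrix is similar to $-I+\Sigma^{1/2}W_\tau\Sigma^{1/2}$, whose antisymmetric part is $\Sigma^{1/2}A\Sigma^{1/2}$. Fan's inequality and (2.1) complete the proof of (3.1).

Finally, by (R1), a periodic orbit of $f$ with period $T$ gives one of $F$ with period $T/\kappa$. At a zero $p$ of $f$, the injective map $D\psi(p)$ intertwines $\kappa Df(p)$ with $DF(\psi(p))$. Hence $\kappa\Omega_l(f)\le\Omega_l(F)$. ∎

**Remark 3.2.** The inhibitory ring of [1, Theorem 3.5], with coupling strength $c$, has $a_1(W)=\sqrt3\,c/2$. For $\sigma=\tanh$ and $c=2.1$, Theorem 3.1 gives a period of at least $3.45$, and the period computed in [1] is $3.63$. The trained network in [1] with reported period $17.72$ must have $a_1(W,\tau)>0.35$ for every $\tau$.

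## 4. Flows as gradients plus a rotation

Fix $\omega_1\ge\dots\ge\omega_k>0$, and put $\omega_j=0$ for $j>k$. Throughout this section, $g$ is an admissible target with
$$\Omega_l(g)<\omega_1+\dots+\omega_l\qquad\text{for all }l\ge1. \tag{4.1}$$
Extend $g$ to a bounded smooth field on $\mathbb R^n$ with $y\cdot g(y)<0$ for $|y|\ge1$. Its bounded complete orbits then lie in the interior of $K$. We write $\varphi_t$ for its flow. A dot over a function of $y$ denotes its derivative along $g$.

The argument has three parts. We first find disjoint flow boxes in which an auxiliary variable has time for one slow turn. We then show that these turns supply enough energy for the whole flow. Finally, we choose a metric that dissipates exactly the energy supplied, and we embed it.

### 4.1 Sections with long return times

By (4.1), we can fix $\ell>2\pi/\omega_1$ smaller than every period of $g$.

A *section* is a relatively compact open subset $S$ of an embedded hypersurface $\hat S$ transverse to $g$, such that $(x,t)\mapsto\varphi_t(x)$ is injective on $\overline S\times[0,\ell]$. It need not be connected. A local diffeomorphism that is injective on a compact set is injective near that set. Hence small neighborhoods of $\overline S$ in $\hat S$ are again sections.

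The next lemma follows the tower construction of [16], with the short periodic orbits treated separately.

**Lemma 4.1.** *Some section meets every nonconstant bounded complete orbit of $g$.*

*Proof.* Put $M=3n\ell$.

*Step 1. Every section $S$ is contained in a section whose relative boundary meets each orbit in at most $n-1$ points.*

We may assume that $\hat S$ is bounded. Choose a smooth function $\chi$ on $\hat S$ that equals $1$ on $\overline S$ and $-1$ outside a small neighborhood of $\overline S$. For every small polynomial $q$ of degree at most $n$, the set $\{\chi+q>0\}$ is a section containing $S$.

The $n$-tuples of distinct points of $\hat S$ that lie on a common orbit form countably many smooth families with $n-1$ parameters. The vanishing of $\chi+q$ on such a tuple imposes $n$ independent affine conditions on $q$. By Sard's theorem, for almost every $q$ it vanishes on no such tuple.

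*Step 2. Let $\hat D$ be an open transverse disc such that $(x,t)\mapsto\varphi_t(x)$ is injective on $\hat D\times[0,M]$, and let $D\subset\hat D$ be compact. Every section $S$ is contained in a section that meets all orbits through $D$.*

Enlarge $S$ as in Step 1. Let $D_0$ be the compact set of points of $D$ whose orbits miss $S$. For $j=0,\dots,n-1$, define the open set
$$O_j=\{x\in\hat D:\ \varphi_t(x)\notin\overline S\ \text{ whenever }|t-3j\ell|\le\ell\}.$$
For $x\in D_0$, these $n$ time windows give disjoint arcs of the orbit. That orbit meets $\overline S$ in at most $n-1$ points, so one of the arcs misses $\overline S$. Thus the $O_j$ cover $D_0$.

Choose open sets $O_j'$ with compact closure in $O_j$ that still cover $D_0$, and put
$$S^+=S\cup\bigcup_j\varphi_{3j\ell}(O_j').$$
By the definition of $O_j$, no orbit arc of duration at most $\ell$ joins $\overline S$ to the closure of a new piece. Suppose that $\varphi_{3j\ell+t}(x)=\varphi_{3j'\ell}(x')$, with $x,x'\in\hat D$ and $|t|\le\ell$. Since $|3(j-j')\ell+t|\le M$, injectivity forces $j=j'$, $t=0$ and $x=x'$. Hence the pieces have disjoint closures, and $S^+$ is the required section.

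*Step 3. Conclusion.*

There are finitely many periodic orbits of period at most $M$. Otherwise they would accumulate on a hyperbolic zero or periodic orbit, and both are isolated invariant sets. Small transverse discs through one point of each of them form a section $S_0$, since their periods exceed $\ell$.

Remove from $K$ small open balls around the zeros that contain no other complete orbit. Remove also every point whose orbit meets $S_0$. The remaining set is compact and contains no zero and no point of period at most $M$. Finitely many discs $D$ as in Step 2 therefore meet all orbits through it. Starting from $S_0$, apply Step 2 to each of these discs. ∎

### 4.2 The energy balance

Identify $\mathbb C^k$ with $\mathbb R^{2k}$, with real inner product $\langle\cdot,\cdot\rangle$. Let $A_0=\operatorname{diag}(i\omega_1,\dots,i\omega_k)$, which is antisymmetric. For smooth maps $\zeta:\mathbb R^n\to\mathbb C^k$ and $V:\mathbb R^n\to\mathbb R$, define
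$$\theta[\zeta,V]:=D\zeta^\top(A_0\zeta-\dot\zeta)-\nabla V .$$
Then
$$\theta\cdot g=\langle A_0\zeta,\dot\zeta\rangle-|\dot\zeta|^2-\dot V. \tag{4.2}$$
This is the power supplied by the rotation, less the power dissipated by $\zeta$ and the power stored in $V$. Note that $\theta[c\zeta,c^2V]=c^2\theta[\zeta,V]$ for real $c$, and that $\theta$ is additive over pairs whose maps $\zeta$ have disjoint supports.

**Lemma 4.2.** *There are $\zeta$ and $V$ such that $\theta=\theta[\zeta,V]$ has the following properties.*

- *(a) $\theta\cdot g>0$ at every point of $2K$ where $g\ne0$.*
- *(b) Near each zero $p$, $\theta=G_pg+O(|y-p|^2)$ for some symmetric positive definite matrix $G_p$.*

*Proof.*

*Step 1. Supplying energy in the flow boxes.* For a function $u:[0,\ell]\to\mathbb C$, put
$$q(u)=\langle i\omega_1u,u'\rangle-|u'|^2 .$$
The function $u(t)=e^{2\pi it/\ell}-1$ vanishes at both endpoints, and
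$$\int_0^\ell q(u)\,dt=2\pi\Big(\omega_1-\frac{2\pi}{\ell}\Big)>0 .$$
By density in $H^1_0$, we may replace $u$ by a smooth function with compact support in $(0,\ell)$ for which the integral is still positive. Choose a smooth $\eta\ge0$ with compact support in $(0,\ell)$ and the same integral. Then $v(t)=\int_0^t(q(u)-\eta)$ also has compact support in $(0,\ell)$.

Let $S$ be the section of Lemma 4.1. Let $\chi$ be a smooth function that equals $1$ on $\overline S$ and has compact support in a slightly larger section. On the flow box over that section, set
$$\zeta_0(\varphi_t(x))=\big(\chi(x)u(t),0,\dots,0\big),\qquad V_0(\varphi_t(x))=\chi(x)^2v(t),$$
and extend both maps by zero. By (4.2), $\theta_0=\theta[\zeta_0,V_0]$ satisfies
$$\theta_0\cdot g=\chi^2\eta\ge0 .$$
The open set $O=\{\theta_0\cdot g>0\}$ meets every nonconstant bounded complete orbit. Moreover, $\zeta_0$ and $V_0$ vanish near the zeros of $g$.

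*Step 2. A model at each zero.* Let $p$ be a zero, and let $\beta_1\ge\dots\ge\beta_s$ be the positive imaginary parts of the eigenvalues of $Dg(p)$. By (4.1), there is $\rho\in(0,1)$ with $\sum_{j\le l}\beta_j\le\rho\sum_{j\le l}\omega_j$ for $l\le s$. Define $\omega'_1,\dots,\omega'_s$ by
$$\sum_{j\le l}\omega'_j=\min\Big(\rho\sum_{j\le l}\omega_j,\ \sum_{j\le s}\beta_j\Big).$$
This sequence is nonincreasing and satisfies $0\le\omega_j'\le\rho\,\omega_j$. Horn's theorem gives a symmetric matrix $H$ with diagonal $\beta$ and eigenvalues $\omega'$.

We now use the triangular construction from the converse of Fan's inequality, due to Amir-Moéz, Horn and Mirsky (see [13]). Let $M$ be upper triangular, with entries $2iH_{jj'}$ above the diagonal. On the diagonal, place the eigenvalues of $Dg(p)$ with imaginary parts $\beta_1,\dots,\beta_s$. Then $(M-M^*)/2i=H$, and $M$ is diagonalizable because its eigenvalues are distinct.

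After diagonalizing $H$, we obtain linear coordinates $(w,\xi)\in\mathbb C^s\times\mathbb R^{n-2s}$ centered at $p$ in which the linear part of $g$ is
$$\dot w=\big(B+i\operatorname{diag}(\omega'_j)\big)w,\qquad \dot\xi=B'\xi,$$
with $B$ Hermitian and $B'$ real diagonal.

Put $c_j=\sqrt{\omega'_j/\omega_j}<1$, with $c_j=0$ when $\omega_j'=0$. Let $\zeta$ have components $c_jw_j$ for $j\le\min(s,k)$, and let its other components vanish. Take
$$V=-\tfrac12\langle Bw,w\rangle-\tfrac12\,\xi\cdot B'\xi .$$
Up to terms of second order, the one-form $\theta\cdot dy$ equals
$$\sum_{j\le s}(1-c_j^2)\langle\dot w_j,dw_j\rangle+\dot\xi\cdot d\xi .$$
This is property (b).

Cut off these local models so that their supports are disjoint from each other and from the support of $\zeta_0$. Let $(\zeta_1,V_1)$ be their sum, and put $\theta_1=\theta[\zeta_1,V_1]$. By (b), $\theta_1\cdot g>0$ in a punctured neighborhood of each zero. Hence
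$$E=\{y\in2K:\ g(y)\ne0,\ \theta_1\cdot g\le0\}$$
is compact.

*Step 3. Distributing the energy.* Put $O'=O\cup(\mathbb R^n\setminus2K)$. The complete orbit of every $y\in E$ meets $O'$. Take a flow box with coordinates $(t,x)$, in which $g=\partial_t$, that contains $y=(0,0)$ and a point $(t_0,0)\in O'$ with $t_0\ne0$. Choose a compact neighborhood $J\times J'\subset O'$ of $(t_0,0)$ in this box, with $0\notin J$.

Set $V_y=v_y(t)\chi_y(x)$. Here $\chi_y\ge0$ is supported in $J'$, with $\chi_y(0)=1$. The function $v_y$ has compact support, with $v_y'\le0$ outside $J$ and $v_y'(0)<0$. Then $\dot V_y<0$ near $y$, and $\dot V_y\le0$ outside a compact subset of $O'$.

By compactness of $E$, a large multiple $V_2$ of a finite sum of these functions satisfies
$$\theta_1\cdot g-\dot V_2>0$$
on $2K$, except at the zeros and on a compact subset of $O$. On that compact subset, $\theta_0\cdot g$ has a positive minimum. Therefore
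$$\zeta=c\,\zeta_0+\zeta_1,\qquad V=c^2V_0+V_1+V_2$$
satisfy (a) for large $c$. Near the zeros we have $\theta=\theta_1$, so (b) also holds. ∎

The next lemma is a smooth version of a theorem of Brooks and Maas [17]. We include the short proof.

**Lemma 4.3.** *There is a smooth field $G$ of symmetric positive definite matrices on the interior of $2K$ such that $Gg=\theta$.*

*Proof.* The requirements on $G$ are convex, so by a partition of unity it suffices to meet them locally. Away from the zeros, take
$$G=\frac{\theta\theta^\top}{\theta\cdot g}+I-\frac{gg^\top}{|g|^2}.$$
Near a zero $p$, the components of $g$ are local coordinates. By (b) and Taylor's formula,
$$\theta_i=(G_pg)_i+\sum_{j,l}R_{ijl}\,g_jg_l$$
with smooth functions $R_{ijl}=R_{ilj}$. The matrix with entries
$$G_{ij}=(G_p)_{ij}+\sum_l(R_{ijl}+R_{jil}-R_{lij})\,g_l$$
is symmetric, is positive definite near $p$, and satisfies $Gg=\theta$. ∎

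### 4.3 The embedding theorem

We write points of $\mathbb R^m$ as $z=(y,z')$ with $y\in\mathbb R^n$. We denote by $B_R$ the closed ball of radius $R$ in $\mathbb R^m$.

**Theorem 4.4.** *Let $g$ be an admissible target satisfying (4.1). There are an integer $m$, a smooth map $\iota(y)=(y,\iota'(y))$ from $\mathbb R^n$ to $\mathbb R^m$, an antisymmetric matrix $A$ with $\beta_j(A)=\omega_j$ for all $j$, a smooth function $U$ and a radius $R$ such that*
$$Y(z):=Az-\nabla U(z)$$
*has the following properties.*

1. *$Y\circ\iota=D\iota\,g$ on $K$, and every bounded complete orbit of $Y$ lies in $\iota(K)$.*
2. *$z\cdot\nabla U(z)\ge3|z|^2/R$ for $|z|\ge R$.*
3. *Every field $Y'$ in a $C^r(B_R)$-neighborhood $\mathcal U$ of $Y$ is tangent to a $C^r$ graph $y\mapsto\Psi(y)$ over a fixed neighborhood of $K$. This graph is locally exponentially attracting, and $\Psi(K)$ contains all complete orbits of $Y'$ in $B_R$. The map $\Psi$ depends continuously on $Y'$, and it equals $\iota$ when $Y'$ is tangent to $\iota(\mathbb R^n)$, as $Y$ is.*

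*Proof.*

*Step 1. The embedding.* Take $\zeta$, $V$ and $G$ from Lemmas 4.2 and 4.3. After scaling them, we may assume that $G-I$ is positive definite near $K$. Nash's theorem gives a smooth map $\nu$, defined near $K$, with $D\nu^\top D\nu=G-I$. Put
$$\iota=(y,\zeta,\nu),\qquad A=0\oplus A_0\oplus0 .$$
Near $K$ we then have
$$D\iota^\top(A\iota-D\iota\,g)=D\zeta^\top(A_0\zeta-\dot\zeta)-Gg=\nabla V. \tag{4.3}$$

*Step 2. Extension.* Cut off $\iota'$ and $V$ so that they have compact support and are unchanged near $K$. Let $\varrho$ be a smooth radial function that vanishes on $K$, has $y\cdot\nabla\varrho>0$ outside $K$, and has $\nabla\varrho=y$ for large $|y|$. Define
$$\hat V=V+\Lambda_0\varrho,\qquad \hat g=(D\iota^\top D\iota)^{-1}\big(D\iota^\top A\iota-\nabla\hat V\big).$$
By (4.3), $\hat g=g$ on $K$.

For large $\Lambda_0$, we have $\hat g\cdot\nabla\varrho<0$ outside $K$. Near $K$ this holds because $g$ points inward. Outside the supports of $\iota'$ and $V$ it holds because $\hat g=-\Lambda_0\nabla\varrho$. On the remaining compact set, the term containing $\Lambda_0$ dominates. Hence the bounded complete orbits of $\hat g$ lie in the interior of $K$.

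*Step 3. The potential.* Let $\pi=A\iota-D\iota\,\hat g$, so that $D\iota^\top\pi=\nabla\hat V$. Its $z'$-component $\pi'$ has compact support. With $v=z'-\iota'(y)$, set
$$U(z)=\hat V(y)+\pi'(y)\cdot v+\tfrac{\Lambda}{2}|v|^2. \tag{4.4}$$
On $\{v=0\}$ we have $\nabla U=(\nabla\hat V-D\iota'^\top\pi',\ \pi')=\pi$. Therefore $Y\circ\iota=D\iota\,\hat g$.

Let $A'$ be the $z'$-block of $A$. Along the flow of $Y$, a direct computation gives
$$\dot v=\big(A'+D\iota'\,D\pi'^\top\big)v-\Lambda\big(I+D\iota'\,D\iota'^\top\big)v .$$
Thus $v\cdot\dot v\le-(\Lambda-C_0)|v|^2$ everywhere, with $C_0\ge0$ independent of $\Lambda$. For $\Lambda>C_0$, bounded complete orbits have $v=0$. Together with Step 2, this proves assertion 1.

For large $|y|$, we have $z\cdot\nabla U=\Lambda_0|y|^2+\Lambda|z'|^2$. For bounded $y$, it equals $\Lambda|z'|^2+O(1+|z'|)$. Hence assertion 2 holds for all large $R$.

*Step 4. Persistence.* Let $0\le\chi(y)\le1$ be a smooth cutoff with compact support that equals $1$ near $K$. In the coordinates $(y,v)$, replace $Y'$ by
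$$\chi Y'+(1-\chi)(0,-\Lambda v).$$
We may regard this as a field on $\mathbb T^n\times\mathbb R^{m-n}$, for a large torus.

When $Y'=Y$, its restriction to $\{v=0\}$ is $\chi\hat g$, which does not depend on $\Lambda$. Fix $\Lambda$ with $\Lambda-C_0>r\sup\|D(\chi\hat g)\|$. Then fix $R$ so that assertion 2 holds and $B_R$ contains $\{y\in\operatorname{supp}\chi,\ |v|\le1\}$. The persistence theorem gives $\Psi$, its attraction, its continuity and its uniqueness.

The complete orbits of $Y$ in $B_R$ form a compact subset of $\iota(\operatorname{int}K)$. As $Y'\to Y$, complete orbits of $Y'$ in $B_R$ accumulate only on these. For $Y'$ close to $Y$, they therefore lie over $K$ and in the fixed neighborhood of $\{v=0\}$. By maximal invariance they lie in $\Psi(K)$. ∎

For $Y'\in\mathcal U$, let $f_{Y'}$ be the $y$-component of $Y'\circ\Psi$. It depends continuously on $Y'$ in the $C^r$ topology, and $f_Y=g$ on $K$. We shrink $\mathcal U$ so that these fields are targets and have uniformly bounded derivatives near $K$.

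## 5. Neural-population realization

We use the aggregated architecture of [1, Section 4.1], with the output weights tied to the input weights.

### 5.1 Reciprocal layers

A *layer* is a map $h:\mathbb R^m\to\mathbb R^m$, given with a finite representation
$$h(z)=d+\sum_jw_j\,\sigma(C_j\cdot z+c_j)\,C_j,\qquad w_j\ge0,\quad d,C_j\in\mathbb R^m,\quad c_j\in\mathbb R .$$
Its *Gram matrix* is $\mathcal G(h)=\sum_jw_jC_jC_j^\top$. Layers are bounded, and nonnegative combinations of layers are layers.

Reciprocity requires $w_j\ge0$, so the usual universal approximation theorem does not apply. The following lemma replaces it.

**Lemma 5.1.** *Let $U$ be smooth, with $z\cdot\nabla U\ge2|z|$ for $|z|\ge R$, and let $0<\varepsilon\le1$. There are $\mu>0$ and a layer $h_1$ such that $e_1(z):=\mu z-h_1(z)$ satisfies*
$$\|e_1-\nabla U\|_{C^r(B_R)}<\varepsilon,\qquad z\cdot e_1(z)\ge|z|\quad\text{for }|z|\ge R .$$

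*Proof.*

*Step 1. Monotone ridge fields.* Let $u$ be smooth and nondecreasing, with $u'$ of compact support. Normalize $\sigma'(\lambda\,\cdot)$ to have integral one. As $\lambda\to\infty$, its convolution with $u$ converges to $u$ uniformly, together with all derivatives.

This convolution is a constant plus a positive multiple of $\int u'(c)\,\sigma(\lambda(s-c))\,dc$. The Riemann sums of the integral have nonnegative coefficients. They converge uniformly on $\mathbb R$, and in $C^r$ on compact intervals. Hence, for each $\xi\in\mathbb R^m$, the field $u(\xi\cdot z)\,\xi$ is a limit of layers, both uniformly on $\mathbb R^m$ and in $C^r$ on compact sets.

*Step 2. Approximation on a cube.* Let $X=[-R-2,R+2]^m$. Approximate $U$ in $C^{r+1}(X)$ by a polynomial. By polarization, write this polynomial as $\sum_jq_j(\xi_j\cdot z)$, with polynomials $q_j$ in one variable.

Choose constants $\mu_j$ with $\mu_j>q_j''$ on $\xi_j\cdot X$. Then choose $\mu_0>0$ so that $\mu_0I-\sum_j\mu_j\xi_j\xi_j^\top$ is positive semidefinite, and hence a sum of matrices $\xi\xi^\top$. On $X$, the field
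$$\mu_0z-\sum_jq_j'(\xi_j\cdot z)\,\xi_j$$
is now a sum of fields covered by Step 1. So some layer $h'$ is within $\varepsilon/2$ of $\mu_0z-\nabla U$ in $C^r(X)$. Put $M=\sup_{\mathbb R^m}|h'|$.

*Step 3. Confinement.* Let $u$ be smooth and odd, with $0\le u'\le1$, with $u(s)=s$ on $[-R,R]$, and with $u$ constant on $[R+1,\infty)$. The field $e(z)=(z_i-u(z_i))_i$ vanishes on $B_R$. It satisfies $z\cdot e\ge0$ everywhere, and $z\cdot e\ge|z|/\sqrt m$ outside $X$.

Put $\mu'=\sqrt m\,(M+2)$. By Step 1, some layer $h''$ is within $\varepsilon/2$ of $\mu'(u(z_i))_i$, both uniformly and in $C^r(B_R)$. Take $\mu=\mu_0+\mu'$ and $h_1=h'+h''$.

The first estimate is immediate. For $z\in X$ with $|z|\ge R$, we have $z\cdot e_1\ge(2-\varepsilon)|z|$. Outside $X$, we have $z\cdot e_1\ge(-M+M+2-\varepsilon/2)|z|$. ∎

### 5.2 The converse of the speed limit

We can now prove the main result.

**Theorem 5.2.** *Let $a_1\ge\dots\ge a_k>0$, and put $a_j=0$ for $j>k$. Let $g$ be a target with*
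$$\Omega_l(g)<L(a_1+\dots+a_l)\qquad\text{for all }l\ge1. \tag{5.1}$$
*For every $\delta>0$ there is $\kappa_0>0$ with the following property. For each $\kappa\in(0,\kappa_0)$, there is a network with*
$$a_j(W)\le\kappa a_j\quad\text{for all }j,\qquad \|W\|\le1/L+\delta,$$
*that realizes at rate $\kappa$ a target $f$ with $\|f-g\|_{C^r(K)}<\delta$.*

*Proof.* By Lemma 2.3 and density, we may assume that $g$ is admissible. Choose $\rho\in(0,1)$ such that $\omega_j=\rho La_j$ satisfies (4.1), and apply Theorem 4.4. Fix $\varepsilon\in(0,1]$ so that every $Y'$ within $2\varepsilon$ of $Y$ belongs to $\mathcal U$ and has $\|f_{Y'}-g\|_{C^r(K)}<\delta$.

*Step 1. The aggregated field.* Take $\mu$, $h_1$ and $e_1$ from Lemma 5.1, with tolerance $\varepsilon/2$. They do not depend on $\kappa$. For $\eta>0$, consider also the layer with components
$$h_0(z)_i=\frac{\sigma(s_0+\eta z_i)-\sigma(s_0-\eta z_i)}{2L\eta}.$$
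Its vectors $C_j$ are $\pm\eta$ times the coordinate vectors, and its coefficients are $w_j=1/(2L\eta^2)$. Hence $\mathcal G(h_0)=I/L$.

The field $e_0=z-h_0$ tends to zero in $C^r(B_R)$ as $\eta\to0$. Its components are obtained by applying one odd function to each $z_i$, and this function is nondecreasing because $\sigma'\le L$. The largest components of $z$ and $e_0$ therefore occur at the same index, which gives
$$z\cdot e_0\ge|z|\,|e_0|/m .$$
Since $h_1$ is bounded, there is also $c_1>0$ with $z\cdot e_1\ge c_1|z|\,|e_1|$ for $|z|\ge R$.

For $\kappa<1/\mu$, define
$$h=(1-\kappa\mu)h_0+\kappa h_1,\qquad Z(z)=-z+(I+\kappa A)h(z).$$
Then
$$Z=\kappa Az-(I+\kappa A)\big((1-\kappa\mu)e_0+\kappa e_1\big).$$
For small $\kappa$ and $|z|\ge R$, the two angle estimates give $z\cdot(I+\kappa A)e_0\ge0$ and $z\cdot(I+\kappa A)e_1\ge|z|/2$. Thus, for every sufficiently small $\kappa$, a small enough $\eta$ yields
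$$\|Z/\kappa-Y\|_{C^r(B_R)}<\varepsilon,\qquad z\cdot Z\le-\tfrac\kappa2|z|\ \ \text{for }|z|\ge R,\qquad \|\mathcal G(h)\|\le\tfrac1L+C_1\kappa, \tag{5.2}$$
where $C_1=\|\mathcal G(h_1)\|$.

*Step 2. Equal coefficients.* For a large integer $\nu$, replace each term $w\,\sigma(C\cdot z+c)\,C$ of $h$ by the finite sum
$$\frac1\nu\sum_{q\ge1}\sigma(t_qC\cdot z+c)\,t_qC,\qquad t_q=\min\{1,\max\{0,\nu w-q+1\}\}.$$
We have $\sum_qt_q=\nu w$, and at most one $t_q$ lies strictly between $0$ and $1$. So $h$ changes by $O(1/\nu)$, both uniformly on $\mathbb R^m$ and in $C^r(B_R)$, and its Gram matrix does not increase. This replacement is continuous in $w$, which we will use in Section 6.

We keep the notation $h$ and $Z$ for the modified maps. For large $\nu$, the field $Z/\kappa$ is within $2\varepsilon$ of $Y$, and $z\cdot Z<0$ for $|z|\ge R$. Collecting the weight vectors as the rows of a matrix $C\in\mathbb R^{N\times m}$, we now have
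$$h(z)=d+\nu^{-1}C^\top\sigma(Cz+c),\qquad \mathcal G(h)=\nu^{-1}C^\top C .$$

*Step 3. The network.* Define
$$P=\nu^{-1}(I+\kappa A)C^\top,\qquad z_0=(I+\kappa A)d,\qquad W=CP,\qquad b=c+Cz_0 .$$
Along every solution of (1.1), the variable $z=Px+z_0$ satisfies $\dot z=Z(z)$.

The antisymmetric part of $W$ is $\kappa\nu^{-1}CAC^\top$. By (2.1) and (5.2),
$$a_j(W)\le\kappa\,(1/L+C_1\kappa)\,\rho La_j\le\kappa a_j$$
for small $\kappa$. Similarly, $\|W\|\le(1/L+C_1\kappa)\|I+\kappa A\|\le1/L+\delta$.

*Step 4. The invariant manifold.* Let $\Psi$ be the graph of Theorem 4.4 for $Y'=Z/\kappa$, and let $f=f_{Y'}$. Since $Dh$ is close to $I$ on $B_R$, the matrix $C$ has rank $m$, and so $P$ is onto. Complete $z$ to affine coordinates $(z,\xi)$ on $\mathbb R^N$, with $\xi=P'x$. Then
$$\dot\xi=-\xi+P'\sigma(Cz+c).$$

Let $\tilde f$ be $f$ multiplied by a fixed cutoff that equals $1$ near $K$ and is supported in the domain of $\Psi$. Denote its flow by $\tilde\varphi$, and set
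$$\Xi(y)=\int_{-\infty}^0e^{s}\,P'\sigma\big(C\Psi(\tilde\varphi_{\kappa s}(y))+c\big)\,ds .$$
This map is $C^r$ when $r\kappa\sup\|D\tilde f\|<1$, which holds for small $\kappa$. Near $K$ it satisfies
$$\kappa\,D\Xi\,f=-\Xi+P'\sigma(C\Psi+c).$$

Let $\psi=(\Psi,\Xi)$, and let $\Pi x$ be the $y$-component of $z$. Then (R1) holds. Along trajectories over $K$ near the graph,
$$\frac{d}{dt}\big(\xi-\Xi(y)\big)=-\big(\xi-\Xi(y)\big)+O\big(|z-\Psi(y)|\big). \tag{5.3}$$
Such trajectories stay over $K$, because $f$ points strictly inward. Since $|z-\Psi(y)|$ decays exponentially, (5.3) gives (R3).

Finally, a bounded complete orbit of the network projects to one of $Z$. This orbit lies in $B_R$, and hence in $\Psi(K)$. Equation (5.3) then forces $\xi=\Xi(y)$, which proves (R2). ∎

To combine Theorems 3.1 and 5.2, define the *cost* of a target by
$$\mathcal C(g)=\lim_{\delta\to0}\ \inf\ \frac{a_1(W,\tau)}{\kappa}.$$
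The infimum runs over all $\kappa>0$, all networks realizing at rate $\kappa$ some $f$ with $\|f-g\|_{C^r(K)}<\delta$, and all $\tau$. Let $\mathcal C_2(g)$ be the same quantity when $W_\tau-W_\tau^\top$ is required to have rank at most two.

**Corollary 5.3.** *If the zeros and periodic orbits of a target $g$ are hyperbolic, then*
$$\mathcal C(g)=\frac{\Omega_1(g)}{L},\qquad \mathcal C_2(g)=\frac{\Omega_n(g)}{L}.$$

*Proof.* The lower bounds follow from Theorem 3.1 and the continuity assertion of Lemma 2.3. For the first upper bound, apply Theorem 5.2 with $k=n$ and $a_1=\dots=a_n>\Omega_1(g)/L$. For the second, take $k=1$ and $a_1>\Omega_n(g)/L$. ∎

**Remark 5.4.** The two costs agree whenever each equilibrium has at most one pair of nonreal eigenvalues, and in particular for $n\le3$. The constant $1/L$ in the bound on $\|W\|$ cannot be lowered in general, since a network with $L\|W\|<1$ is a contraction.

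## 6. Case study: exact heteroclinic cycles

A connection between two saddles of unstable index one can be destroyed by an arbitrarily small error. We show that such connections can be restored without exceeding the bounds on the imbalance.

**Theorem 6.1.** *Let $g$ be an admissible target satisfying (5.1), and let $\bar y_1,\dots,\bar y_Q$ be zeros of $g$ with unstable index one. In Theorem 5.2, the field $f$ can be chosen so that it vanishes at every $\bar y_i$, and so that each connection of $g$ between these saddles continues to a connection of $f$.*

*Proof.*

*Step 1. The conditions to be met.* For each connection, fix a transversal near its terminal saddle. For $f$ near $g$, measure on this transversal the signed distance between the continued unstable branch and the continued local stable manifold.

Let $\Phi(f)\in\mathbb R^d$ collect these distances and the displacements of the saddles. The map $\Phi$ is continuous in the $C^1$ topology, is smooth along smooth families, and vanishes at $g$. We seek $f$ with $\Phi(f)=0$.

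*Step 2. An unfolding by gradients.* Take $\iota$, $A$ and $V$ as in the proof of Theorem 4.4, with $\omega_j=\rho La_j$ as before, and put $G_\iota=D\iota^\top D\iota$. Perturb $g$ by fields $G_\iota^{-1}\nabla\chi$, where $\chi$ is supported in the interior of $K$.

To first order, such a perturbation moves $\bar y_i$ by $-Dg(\bar y_i)^{-1}G_\iota^{-1}\nabla\chi(\bar y_i)$. These displacements can be prescribed freely.

Now let $\gamma(t)$ be one of the connections. Let $\chi$ be supported near a point of $\gamma$ that precedes its transversal, away from the saddles and the other connections. Only the distance associated with $\gamma$ changes. Its derivative is a nonzero multiple of the Melnikov integral [21]
$$\int\eta(t)\cdot G_\iota^{-1}\nabla\chi(\gamma(t))\,dt,$$
where $\eta\ne0$ solves the adjoint variational equation and is normal to the stable manifold of the terminal saddle.

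Take $\chi$ to be the product of a nonnegative bump function and a local defining function of that manifold. Along $\gamma$, the vector $\nabla\chi$ is then a multiple of $\eta$, with a coefficient of constant sign. Since $G_\iota$ is positive definite, the integral is nonzero.

We can therefore choose $\chi_1,\dots,\chi_d$ so that, for
$$g_\alpha=g+G_\iota^{-1}\nabla\sum_j\alpha_j\chi_j,$$
the map $\alpha\mapsto\Phi(g_\alpha)$ is a local diffeomorphism at $0$.

*Step 3. A continuous family of networks.* Identity (4.3) holds for $g_\alpha$, with the same $\iota$ and $A$ and with $V-\sum_j\alpha_j\chi_j$ in place of $V$. Formula (4.4) gives potentials $U_\alpha$ that are affine in $\alpha$ and satisfy
$$\nabla U_\alpha-\nabla U=O\big(|\alpha|(1+|z|)\big).$$
Put $Y_\alpha=Az-\nabla U_\alpha$.

Let $\mathcal S$ be a small simplex with $0$ in its interior. For $\alpha\in\mathcal S$, we have $Y_\alpha\in\mathcal U$, $f_{Y_\alpha}=g_\alpha$ on $K$, and $\|g_\alpha-g\|_{C^r(K)}<\delta/2$. Moreover, $U_\alpha$ satisfies the hypothesis of Lemma 5.1. The map $\alpha\mapsto\Phi(g_\alpha)$ has no zero on $\partial\mathcal S$ and has degree $\pm1$.

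Carry out Step 1 of the proof of Theorem 5.2 at each vertex of $\mathcal S$, with a common tolerance $\varepsilon$ and a common small $\kappa$. Interpolate the resulting layers affinely. The estimates (5.2) are convex conditions, so they hold throughout $\mathcal S$ with $Y_\alpha$ in place of $Y$. Then apply Step 2 of that proof with a common $\nu$.

This produces fields $Z_\alpha$ that depend continuously on $\alpha$, with $Z_\alpha/\kappa$ within $2\varepsilon$ of $Y_\alpha$. If $\varepsilon$ was chosen small enough, the fields $f_\alpha=f_{Z_\alpha/\kappa}$ are within $\delta$ of $g$, and $\alpha\mapsto\Phi(f_\alpha)$ still has degree $\pm1$. It therefore has a zero. At that parameter, Steps 3 and 4 of the proof of Theorem 5.2 give the required network. ∎

**Corollary 6.2.** *Let $n\ge3$ and $Q\ge2$. Prescribe distinct states $\bar y_1,\dots,\bar y_Q$ in the interior of $K$, departure rates $\lambda_u^1,\dots,\lambda_u^Q>0$, and numbers $a,\delta>0$. For every sufficiently small $\kappa>0$, there is a network with*
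$$\operatorname{rank}(W-W^\top)\le2,\qquad \tfrac12\|W-W^\top\|\le a\kappa,$$
*together with an affine map $\Pi$ and hyperbolic saddles $\bar x_1,\dots,\bar x_Q$, such that:*

1. *$\Pi\bar x_i=\bar y_i$;*
2. *$\bar x_i$ has exactly one unstable eigenvalue, which is within $\kappa\delta$ of $\kappa\lambda_u^i$;*
3. *both unstable branches of $\bar x_i$ converge to $\bar x_{i+1}$, with indices modulo $Q$;*
4. *the union of these saddles and branches is asymptotically stable in $\mathbb R^N$.*

*Proof.*

*Step 1. An attracting cycle.* Near each $\bar y_i$, take a linear field with simple real eigenvalues. Let $\lambda_u^i$ be the only positive one, and let the weakest stable one be $-\lambda_s^i<-\lambda_u^i$. Join the two unstable half-axes of $\bar y_i$ to the two halves of a stable axis of $\bar y_{i+1}$ by smooth arcs in the interior of $K$. Since $n\ge3$, all these arcs can be chosen disjoint. Extend the field so that the arcs are orbits, and then to a neighborhood of the resulting set $\Gamma$.

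We recall the standard stability argument; compare [1, Lemma 4.7]. Near a saddle, the distance to the local stable manifold grows at rate at most $\lambda_u^i+\epsilon$. The distance to the local unstable manifold decays at rate at least $\lambda_s^i-\epsilon$. For small $\epsilon$,
$$\nu:=\min_i\frac{\lambda_s^i-\epsilon}{\lambda_u^i+\epsilon}>1 .$$
An orbit that enters at distance $d$ from $\Gamma$ therefore either converges to the saddle or leaves at distance $O(d^\nu)$ from one of the two outgoing branches. The transitions along the branches are Lipschitz, so successive entry distances satisfy $d'\le Cd^\nu$. Hence $\Gamma$ is asymptotically stable. The same argument applies to every $C^1$-close field that retains all the connections.

*Step 2. A target with no frequency.* By [22], the basin of $\Gamma$ carries a smooth function $H$ with $\dot H<0$ off $\Gamma$. Extend $H$ from a compact neighborhood of $\Gamma$ to $K$, so that $H=|y|^2$ near $\partial K$. We may assume that its critical points outside that neighborhood are nondegenerate, with simple Hessian eigenvalues.

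Using a cutoff supported in that neighborhood, interpolate between the field of Step 1 near $\Gamma$ and $-\nabla H$ elsewhere. Call the resulting target $g$. Since $H$ strictly decreases along every nonconstant orbit outside $\Gamma$, there is no periodic orbit. All zeros are hyperbolic with simple real eigenvalues. Thus $g$ is admissible, and $\Omega_l(g)=0$ for every $l$.

*Step 3. Realization.* Apply Theorem 6.1 with $k=1$, $a_1=a$ and a sufficiently small error, and put $\bar x_i=\psi(\bar y_i)$. By (R3), the eigenvalues transverse to $\psi(K)$ have negative real parts. This gives assertions 1–3.

By Step 1 and (R2), the cycle is an attractor for the flow restricted to the global attractor. An attractor inside an attractor is an attractor of the full flow [23, Section II.5], which gives assertion 4. ∎

**Remark 6.3.** Corollary 6.2 is compatible with the robustness result [1, Corollary 3.13]. That result concerns perturbations of one fixed network with as many populations as patterns. Here the number of populations and the symmetric part of $W$ vary with $a$ and $\kappa$. The energy dissipated along the cycle is restored by a slow turn of the auxiliary variable $\zeta$. A connection lasts for an infinite time, so it leaves room for such a turn however weak the rotation is.

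## 7. Summary and conclusions

Detailed balance excludes cycles, and the spectrum of the antisymmetric part of the connectivity bounds the frequencies that a network can produce. For slow dynamics, with unrestricted size and inputs, these bounds are the only obstruction to approximate realization. For hyperbolic targets this gives the exact cost $\Omega_1(g)/L$. A periodic sequence of period $T$ requires an imbalance of at least $2\pi/(LT)$, whereas a slow heteroclinic sequence can be realized with an imbalance negligible compared with its rate.

The converse is proved only for sufficiently small rates, and we give no estimate of the number of populations. We impose no sign constraints on weights or inputs. The exact heteroclinic cycles are tuned, and we do not claim that they survive perturbations of $W$. The least imbalance at a fixed rate, at a fixed network size, or under Dale's law is not determined here.
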